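\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Asymptotic Optimality of\\ Randomized Greedy Server Allocation for Moldable Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moldable job can be started on any number of servers up to a limit $d$, and it runs faster on more of them. Ghanbarian, Mukhopadhyay, Mazumdar and Guillemin studied such jobs in an $n$-server loss system with Poisson arrivals of rate $n\lambda$, exponential sizes of unit mean, and a concave increasing speed-up. Using Stein's method and state space collapse, they showed that a randomized greedy scheme is asymptotically optimal. We give a short proof of their theorem from one coupling, two balance equations and one scalar drift inequality. The proof treats all traffic regimes together and gives more. For $\lambda\le 1$ bounded away from zero, the blocking probability, the excess mean execution time and the mean distance to the optimal state are all $O(\sqrt{d/n})$. For bounded $d$, this improves the rate $n^{-\min(1/4,(1-\alpha)/2)}$, obtained at load $1-\beta n^{-\alpha}$ when the scheme mixes two allocations, to $n^{-1/2}$. We also show that some of the original rates necessarily hide a dependence on $d$.
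\end{abstract}

\section{Introduction}

Computing clusters often get to choose how many servers a parallel job will use. If the choice is made once, when the job starts, the job is called \emph{moldable}. Its speed-up is usually concave in the number of servers, so a wide allocation shortens the job but consumes more server time in total. In a cluster that rejects arrivals when it is full, speed is therefore bought at the risk of blocking.

Ghanbarian, Mukhopadhyay, Mazumdar and Guillemin~\cite{GMMG} resolved this trade-off for large systems. A linear program prescribes a mixture of at most two adjacent allocations. In their scheme $\texttt{greedy}(p^*)$, each job draws a request from this mixture and takes as much of it as is available. Their main theorem~\cite[Theorem~2]{GMMG} says that blocking vanishes and that the mean execution time approaches the value of the program, and it gives rates. The proof compares the generator with that of a fluid limit. It controls the boundary terms by three further lemmas, which involve a collapse of the state space, a second Lyapunov function with an imported drift bound, and a parameter tuned to the traffic regime. This paper asks: \emph{can the theorem be obtained by following the number of idle servers alone?}

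We show that it can, in the model of~\cite{GMMG}: $n$ servers, Poisson arrivals of rate $n\lambda$ with $\lambda\le1$, exponential sizes, and a concave increasing speed-up on at most $d\le n$ servers. Our contributions are as follows.

{\bf (1)} We give a short, self-contained proof. A coupling reduces every error to the probability that a job receives less than its request. Two balance equations bound this probability by the mean shortfall in busy servers, and one drift inequality bounds the shortfall. There is no fluid limit, state space collapse or tuning parameter, and no distinction between traffic regimes.

{\bf (2)} We obtain explicit bounds for every $n$. For $\lambda$ bounded away from zero, all errors are $O(\sqrt{u/n})$, where $u\le d$ is the largest request. This gives asymptotic optimality whenever $d=o(n)$. For bounded $d$ it gives the rate $n^{-1/2}$ at every such load. When two allocations are mixed, the rate in~\cite{GMMG} is at best $n^{-1/4}$ and requires $1-\lambda=\beta n^{-\alpha}$ with $\alpha<1$.

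{\bf (3)} We settle which of the rates in~\cite{GMMG} hold with constants independent of $d$. We prove those that do and give counterexamples to the others. In particular, when two allocations are mixed and $\lambda$ is bounded away from zero, the blocking probability has exact order $\sqrt{u/n}$.

{\bf Related work}: The model, the linear program and the scheme come from~\cite{GMMG}, which contains the only earlier proof of the theorem that we know of. We also borrow from it the observation that, with a single request size, at most one job in the system is short of servers. Fixed-width allocation in systems with queues was studied in~\cite{BDH}. More recently, Li, Harchol-Balter and Berg~\cite{LHB} proved mean-field optimality of a fixed-width policy that leaves a margin of capacity unused. The scheme studied here leaves no such margin when it mixes two allocations.

Our tools are standard. Setting the mean drift of a test function to zero is the drift method~\cite{ES}, and one-sided quadratic test functions appear in the many-server analysis of Liu and Ying~\cite{LY}. For rigid multi-server jobs, Wang, Xie and Harchol-Balter~\cite{WXH} bound the queueing probability by accounting for server time, as we do for blocking. Their bound contains the same square root, divided by one minus the load. Hong and Wang~\cite{HW} analyze that model by combining drift arguments with an infinite-server comparison. Balancing the flow across a cut is classical~\cite{Kelly}. What we add is the observation that, because the requests are adjacent, the drift of the number of idle servers can be controlled by an \emph{upper} bound on the number of widest jobs. The infinite-server system supplies that bound at no cost.

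\textbf{Organization.} Section~\ref{sec:model} describes the model and Section~\ref{sec:opt} the linear program. Section~\ref{sec:scheme} states the theorem and compares it with~\cite{GMMG}. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:lower} gives lower bounds, which the proof does not use.

\section{System model}
\label{sec:model}

There are $n$ servers, and jobs arrive as a Poisson process of rate $n\lambda$, where $\lambda\in(0,1]$. Job sizes are independent exponential variables of mean one, independent of the arrivals. A job of size $S$ that is given $i$ servers, $1\le i\le d\le n$, holds them for time $S/s_i$. A job that finds no idle server is blocked and lost. The speed-up function $s$ has two properties.
\begin{enumerate}[{\bf P1}]
\item It is strictly increasing, with $s_0=0$ and $s_1=1$.
\item It is concave. In particular, $s_i/i$ is non-increasing and $s_i\le i$.
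\end{enumerate}
The parameters $\lambda$, $d$ and $s$ may all depend on $n$.

{\bf Notations and State Descriptor}: Let $X_i$ be the number of jobs that hold $i$ servers, let $x=X/n$, and let $J=n-\sum_i iX_i$ be the number of idle servers. Under the scheme below, $X$ is a finite Markov chain that can reach the empty state from every state. It therefore has a unique stationary law, and all expectations refer to this law. We write $P_b=\Prob(J=0)$ for the blocking probability, $D$ for the execution time of an accepted job, $\norm{\cdot}$ for the $\ell_1$-norm, and $z^+=\max(z,0)$.

\section{Optimality criterion}
\label{sec:opt}

If a scheme blocked no jobs, then by Little's law the vector $y=\E[x]$ would be feasible for the program
\begin{equation}
\text{minimize}\quad \frac1\lambda\sum_{i=1}^d y_i
\qquad\text{subject to}\quad \sum_{i=1}^d s_iy_i=\lambda,\quad \sum_{i=1}^d iy_i\le1,\quad y\ge0,
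\tag{P}\label{eq:P}
\end{equation}
and the objective would equal $\E[D]$. Let $D^*$ be the optimal value. As in~\cite{GMMG}, a scheme is \emph{asymptotically optimal} if $P_b\to0$ and $|\E[D]-D^*|\to0$ as $n\to\infty$.

The scheme is built on the following solution, taken from~\cite[Theorem~1]{GMMG}. Appendix~\ref{app:lp} verifies it in a few lines.

\begin{proposition}\label{prop:lp}
If $\lambda\le s_d/d$, let $y^*_d=\lambda/s_d$ and $y_i^*=0$ for $i<d$. Otherwise, let $k$ be the largest index with $s_k/k\ge\lambda$, and let $y^*$ be the vector that vanishes outside $\{k,k+1\}$ and satisfies $\sum_i s_iy_i^*=\lambda$ and $\sum_i iy^*_i=1$. Then $y^*$ is optimal for~\eqref{eq:P}.
\end{proposition}

Let $I^*$ be the support of $y^*$, and put
\[
\ell=\min I^*,\qquad u=\max I^*\in\{\ell,\ell+1\},\qquad \rho=\sum_i iy_i^*\le1 .
\]
By {\bf P2}, $\lambda=\sum_i (s_i/i)\,iy_i^*\le s_\ell/\ell$. We will use this and two evident bounds:
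\begin{equation}\label{eq:basic}
\lambda/s_\ell\le1/\ell,\qquad u\le2\ell,\qquad \textstyle\sum_i y_i^*\le1 .
\end{equation}

\section{An Optimal Allocation Scheme}
\label{sec:scheme}

{\bf The $\texttt{greedy}(p^*)$ scheme}~\cite{GMMG}: Each arriving job independently draws a \emph{request} $R$, with $\Prob(R=i)=p_i^*=s_iy_i^*/\lambda$. It receives $K=\min(R,J)$ servers, where $K=0$ means that it is blocked.

\begin{thm}\label{thm:main}
Let $1\le d\le n$ and $\lambda\in(0,1]$, and let $s$ satisfy {\bf P1} and {\bf P2}. The following hold under $\texttt{greedy}(p^*)$.
\begin{enumerate}[(i)]
\item Whether $|I^*|=1$ or $|I^*|=2$,
\[
\E\norm{x-y^*}\le\frac{21}{\lambda^2}\sqrt{\frac un},\qquad
P_b\le\frac4\lambda\sqrt{\frac un},\qquad
0\le\E[D]-D^*\le\frac8{\lambda^2}\sqrt{\frac un}.
\]
\item If $|I^*|=1$, then also
\[
\E\norm{x-y^*}\le\frac{14}{\lambda^2\sqrt n},\qquad
\E[D]-D^*\le\frac1{n\lambda(1-P_b)}.
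\]
\end{enumerate}
In particular, the scheme is asymptotically optimal if $d=o(n)$ and $\lambda$ is bounded away from zero.
\end{thm}

Theorem~2 of~\cite{GMMG} takes $\lambda=1-\beta n^{-\alpha}$ with $\alpha,\beta>0$, and $d=o(n)$. Besides asymptotic optimality, it states the following rates.
\begin{enumerate}[(a)]
\item If $|I^*|=2$ and $\alpha<1$, then $\E\norm{x-y^*}$, $P_b$ and $|\E[D]-D^*|$ are $O(n^{-\min(1/4,(1-\alpha)/2)})$.
\item If $|I^*|=1$, then $\E\norm{x-y^*}=O(n^{-1/2})$, $P_b=O(n^{-1/2})$ and $|\E[D]-D^*|=O(1/n)$.
\end{enumerate}
The derivation in~\cite{GMMG} absorbs factors of $d$ into the $O(\cdot)$. With that convention, Theorem~\ref{thm:main} gives all of (a) and (b). It also improves the rate in (a) to $n^{-1/2}$ and removes the restriction $\alpha<1$.

Suppose instead that the constants may not depend on $d$. Theorem~\ref{thm:main} still gives asymptotic optimality, and the first and third rates in (b), for every $d=o(n)$. It gives (a) when $u=O(n^{\max(1/2,\alpha)})$, and the second rate in (b) when $u$ is bounded. These conditions on $u$ cannot be dropped: Section~\ref{sec:lower} shows that each of these four rates is false for some $d=o(n)$.

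The conditions do hold, for any $d$, when $s$ is the restriction of one fixed sequence that is not linear. Indeed, if $s_k<k$, then~\eqref{eq:basic} forces $u\le k$ as soon as $\lambda>s_k/k$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We drop the star from $y^*$ and $p^*$. Since Poisson arrivals see time averages, the request and the allocation of a typical job are distributed as $R$ and $K=\min(R,J)$, with $R$ independent of the stationary state $X$. Little's law and the definition of $p$ give
\begin{equation}\label{eq:little}
s_i\,\E[X_i]=n\lambda\,\Prob(K=i),\qquad s_i\,ny_i=n\lambda\,\Prob(R=i),\qquad 1\le i\le d.
\end{equation}
Call a job \emph{short} if $K<R$. Blocked jobs count as short. Let $\eps=\Prob(K<R)$, and let $M$ be the mean number of short jobs in the system. By Little's law again,
\begin{equation}\label{eq:M}
M=n\lambda\,\E[1/s_K;\ 0<K<R]\le n\lambda(\eps-P_b).
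\end{equation}
The first lemma compares the system with one in which every request is granted.

\begin{lem}\label{lem:coupling}
Let $H=(X_u-ny_u)^+$. Then
\[
\E[H^2]\le n\qquad\text{and}\qquad
\E\norm{x-y}\le\frac{\eps}{\ell}+\frac Mn+\sqrt{\frac2n}.
\]
\end{lem}

\begin{proof}
Feed the same jobs, with the same sizes and requests, to a system with infinitely many servers that grants every request. No job stays in either system for longer than its size. Hence both systems are empty whenever the $M/M/\infty$ queue with these sizes is empty, and the pair has a stationary version. Let $Z_i$ count the jobs holding $i$ servers in the infinite system. The $Z_i$ are independent Poisson variables with means $n\lambda p_i/s_i=ny_i$.

A job that is not short holds the same number of servers over the same interval in both systems. A job holding $u$ servers in the finite system is not short. Therefore $X_u\le Z_u$, and $\E[H^2]\le\operatorname{Var}(Z_u)=ny_u\le n$.

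Only short jobs contribute to $X-Z$. Their mean number is $M$ in the finite system. In the infinite system it is at most $n\lambda\eps/s_\ell\le n\eps/\ell$, by Little's law and~\eqref{eq:basic}. Thus $\E\norm{X-Z}\le M+n\eps/\ell$. Finally, $\E\norm{Z-ny}\le\sum_{i\in I^*}\sqrt{ny_i}\le\sqrt{2n}$.
\end{proof}

The main estimate is that short jobs are rare.

\begin{proposition}\label{prop:short}
We have $P_b\le4\lambda^{-1}\sqrt{u/n}$ and $\eps\le8\lambda^{-2}\sqrt{u/n}$.
\end{proposition}

To prove it, we follow the shortfall of the number of busy servers from its target,
\[
W=n\rho-\sum_i iX_i=J-n(1-\rho)\le J .
\]

\begin{lem}\label{lem:balance}
We have $\eps\le2P_b/\lambda$ and $n\lambda P_b\le\E[W]$.
\end{lem}

\begin{lem}\label{lem:drift}
We have $\E[W]\le4\sqrt{nu}$.
\end{lem}

Lemma~\ref{lem:balance} expresses two facts: an accepted short job fills the system, and blocking leaves server time unused. Lemma~\ref{lem:drift} holds because a large shortfall is pulled back towards zero unless there is a surplus of widest jobs, and Lemma~\ref{lem:coupling} keeps that surplus small.

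\subsection{Proof of Proposition~\ref{prop:short}}

The proposition is immediate from the two lemmas, which we now prove.

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
The chain enters the set $\{J=0\}$ at rate $n\lambda\,\Prob(0<J\le R)$. It leaves at rate $\E[\sum_i s_iX_i;\,J=0]$, which is at most $nP_b$ because $s_i\le i$. The two rates are equal, so
\[
\eps=P_b+\Prob(0<J<R)\le P_b+P_b/\lambda\le2P_b/\lambda .
\]
Next, let $h(i)=i/s_i$ for $i\ge1$, and $h(0)=0$. This is the mean server time used by a job on $i$ servers. By {\bf P2}, $h$ is non-decreasing and $h(R)\ge1$. Since $K\le R$, equation~\eqref{eq:little} gives
\[
\E[W]=n\lambda\,\E[h(R)-h(K)]\ge n\lambda\,\Prob(K=0)=n\lambda P_b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $G$ be the generator of $X$, and let $T=(W-u)^+$. If $T>0$, then $J>u$ and every request is granted. In that case
\begin{align*}
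GW=\sum_i is_i(X_i-ny_i)
&=-s_\ell W+\sum_i i(s_i-s_\ell)(X_i-ny_i)\\
&\le-s_\ell T+2s_\ell H .
\end{align*}
To check the inequality, consider the last sum. Its terms with $i<\ell$ are non-positive, since $y_i=0$ and $s_i<s_\ell$. Its terms with $i=\ell$ or $i>u$ vanish. If $u=\ell+1$, one term remains, and it is at most $2s_\ell H$ because $u(s_u-s_\ell)\le us_\ell/\ell\le2s_\ell$.

A jump of $W$ by $\delta$ increases $T^2$ by at most $2T\delta+\delta^2$, and $|\delta|\le u$. The total jump rate is at most $n\lambda+\sum_i s_iX_i$, whose mean is at most $2n\lambda$ by~\eqref{eq:little}. Hence
\[
0=\E[G(T^2)]\le-2s_\ell\,\E[T^2-2TH]+2n\lambda u^2 .
\]
Completing the square, and using~\eqref{eq:basic} and Lemma~\ref{lem:coupling}, we get
\[
\E[(T-H)^2]\le\frac{n\lambda u^2}{s_\ell}+\E[H^2]\le2nu+n\le3nu .
\]
Since $W\le u+(T-H)+H$ and $u\le n$, it follows that $\E[W]\le u+\sqrt{3nu}+\sqrt n\le4\sqrt{nu}$.
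\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The bound on $P_b$ is in Proposition~\ref{prop:short}. Inserting the bound on $\eps$ into Lemma~\ref{lem:coupling}, and using $\sqrt u/\ell\le\sqrt2$ and $9\sqrt2<13$, we obtain
\begin{equation}\label{eq:state}
\E\norm{x-y}\le\frac{13}{\lambda^2\sqrt n}+\frac Mn .
\end{equation}
For the execution time, note that $\E[D]=\E[1/s_K\mid K>0]$ and $D^*=\E[1/s_R]$. The event $\{K>0\}=\{J>0\}$ is independent of $R$. Therefore, by~\eqref{eq:M},
\begin{equation}\label{eq:time}
0\le\E[D]-D^*=\E\Bigl[\frac1{s_K}-\frac1{s_R}\Bigm|K>0\Bigr]
\le\frac{M}{n\lambda(1-P_b)}\le\frac{\eps-P_b}{1-P_b}\le\eps .
\end{equation}
Part (i) follows from~\eqref{eq:state},~\eqref{eq:time} and $M/n\le\eps\le8\lambda^{-2}\sqrt{u/n}$.

For part (ii), it suffices by~\eqref{eq:state} and~\eqref{eq:time} to show that $M\le1$. Here every request equals $\ell$. Start the system empty. While no short job is present, $J\equiv n\pmod\ell$, so an accepted short job takes exactly $n\bmod\ell$ servers. While that job is present, $J$ is a multiple of $\ell$, so no second short job is accepted. Hence $M\le1$.\qed

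\begin{remark}
In~\cite{GMMG}, the bounds on $P_b$ and $|\E[D]-D^*|$ are also stated relative to $\E\norm{x-y}$. This form follows as well. By~\eqref{eq:little}, $\lambda P_b=\sum_i s_i(y_i-\E[x_i])\le u\,\E\norm{x-y}$, and by~\eqref{eq:time} and Lemma~\ref{lem:balance}, $\E[D]-D^*\le2P_b/\lambda$.
\end{remark}

\begin{remark}
Lemma~2 of~\cite{GMMG} asserts, also for $|I^*|=2$, that at most one job holds fewer than $\ell$ servers. We do not use this, and it can fail. Take $n=6$ and $I^*=\{2,3\}$, and fill the system with two jobs on three servers each. Each of them can in turn be replaced by a job on two servers followed by a job on one. Thus $\Prob(X_1=2)>0$.
\end{remark}

\section{Dependence on the Degree of Parallelism}
\label{sec:lower}

The next proposition, proved in Appendix~\ref{app:lower}, shows that the dependence on $u$ in Theorem~\ref{thm:main}(i) cannot be removed.

\begin{proposition}\label{prop:lower}
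The following hold under $\texttt{greedy}(p^*)$.
\begin{enumerate}[(i)]
\item Under the assumptions of Theorem~\ref{thm:main}, if $\rho=1$, then $P_b\ge\frac{\lambda}{26}\sqrt{u/n}$. This applies whenever $|I^*|=2$.
\item Let $\lambda=1-\beta n^{-\alpha}$ with $\alpha,\beta>0$. There are speed-up functions with $d=o(n)$ and $|I^*|=2$, and a constant $C$, such that $\E\norm{x-y^*}$ and $\E[D]-D^*$ are at least $(\log n)^{-C}$ for all large $n$.
\end{enumerate}
\end{proposition}

The case $\rho=1$, $u=d$ occurs for both sizes of $I^*$ whenever $1/(d-1)<\lambda<1$. To see this, take $s_i=i^\gamma$ with $\gamma\in(0,1)$. Choosing $\gamma$ so that $d^{\gamma-1}=\lambda$ gives $I^*=\{d\}$ and $\rho=1$. Choosing it, by the intermediate value theorem, so that
\begin{equation}\label{eq:example}
(d-1)^{\gamma-1}+d^{\gamma-1}=2\lambda
\end{equation}
gives $I^*=\{d-1,d\}$ and $\ell y^*_\ell=uy^*_u=1/2$.

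For $\lambda=1-\beta n^{-\alpha}$, the blocking probability in both examples has exact order $\sqrt{d/n}$. With constants independent of $d$, the rate for $P_b$ in (b) of Section~\ref{sec:scheme} therefore fails when $d\to\infty$. The rate for $P_b$ in (a) fails when $d/n^{\max(1/2,\alpha)}\to\infty$. Part (ii) of the proposition rules out the other two rates in (a).

\section{Conclusion}

The asymptotic optimality of $\texttt{greedy}(p^*)$ follows from a bound on the mean shortfall in busy servers, and this route also gives the exact order of the blocking probability when two allocations are mixed. Exponential sizes are needed only for the flow balance in Lemma~\ref{lem:balance} and the drift in Lemma~\ref{lem:drift}. Replacing these two steps would extend the bounds to other size distributions, as the simulations in~\cite{GMMG} suggest is possible. We have not proved such an extension.

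\begin{thebibliography}{9}

\bibitem{GMMG}
S.~Ghanbarian, A.~Mukhopadhyay, R.~R. Mazumdar, and F.~M. Guillemin.
On optimal server allocation for moldable jobs with concave speed-up.
arXiv:2406.09427, 2024.

\bibitem{BDH}
B.~Berg, J.-P. Dorsman, and M.~Harchol-Balter.
Towards optimality in parallel scheduling.
arXiv:1707.07097, 2017.

\bibitem{LHB}
Z.~Li, M.~Harchol-Balter, and B.~Berg.
Mean field optimal core allocation across malleable jobs.
arXiv:2602.01411, 2026.

\bibitem{ES}
A.~Eryilmaz and R.~Srikant.
Asymptotically tight steady-state queue length bounds implied by drift conditions.
\emph{Queueing Systems}, 72:311--359, 2012.

\bibitem{LY}
X.~Liu and L.~Ying.
Steady-state analysis of load-balancing algorithms in the sub-Halfin--Whitt regime.
\emph{Journal of Applied Probability}, 57(2):578--596, 2020.

\bibitem{WXH}
W.~Wang, Q.~Xie, and M.~Harchol-Balter.
Zero queueing for multi-server jobs.
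arXiv:2011.10521, 2020.

\bibitem{HW}
Y.~Hong and W.~Wang.
Sharp waiting-time bounds for multiserver jobs.
\emph{Stochastic Systems}, doi:10.1287/stsy.2023.0006; arXiv:2109.05343.

\bibitem{Kelly}
F.~P. Kelly.
\emph{Reversibility and Stochastic Networks}.
Wiley, 1979.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:lp}}
\label{app:lp}

Every feasible $y$ satisfies $\lambda\le s_d\sum_i y_i$. If $\lambda\le s_d/d$, then $y^*$ is feasible and attains equality, so it is optimal.

Otherwise $s_{k+1}/(k+1)<\lambda\le s_k/k$, so $y^*$ exists and is non-negative. Let $i\mapsto c_0+c_1i$ be the line through $(k,s_k)$ and $(k+1,s_{k+1})$. Then $c_1>0$ by {\bf P1}, and $c_0>0$ because $s_k/k>s_{k+1}/(k+1)$. By concavity, $s_i\le c_0+c_1i$ for all $i$. Hence every feasible $y$ satisfies $\lambda\le c_0\sum_i y_i+c_1$, and $y^*$ attains equality.\qed

\section{Proof of Proposition~\ref{prop:lower}}
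\label{app:lower}

We use the notation of Section~\ref{sec:proof}.

(i) In the coupling of Lemma~\ref{lem:coupling}, let $Y=\sum_i iZ_i-n$. It has mean zero because $\rho=1$. The jobs that are not short hold at most $n$ servers, so $Y^+$ is at most the number of servers held by short jobs in the infinite system. By Little's law and~\eqref{eq:basic},
\[
\E|Y|=2\,\E[Y^+]\le2n\lambda\eps u/s_\ell\le4n\eps .
\]
The variance of $Y$ is $v=n\sum_i i^2y_i\ge n\ell\ge nu/2$. In particular $u^2\le2v$. Since the $Z_i$ are independent Poisson variables,
\[
\E[Y^4]=3v^2+n\sum_i i^4y_i\le3v^2+u^2v\le5v^2 .
\]
H\"older's inequality gives $\E|Y|\ge v^{3/2}/\E[Y^4]^{1/2}\ge\sqrt{nu/10}$. By Lemma~\ref{lem:balance},
\[
P_b\ge\frac{\lambda\eps}2\ge\frac{\lambda}{8\sqrt{10}}\sqrt{\frac un}\ge\frac\lambda{26}\sqrt{\frac un}.
\]

(ii) For large $n$, let $m=\lceil\log\log n\rceil$ and $d=\lceil n/m\rceil$, and take $s_i=i^\gamma$ with $\gamma$ as in~\eqref{eq:example}. For $i\in I^*$ we have $s_i/i\ge\lambda/2$ by~\eqref{eq:basic}, so $p_i=s_i/(2i\lambda)\ge1/4$. Proposition~\ref{prop:short} gives $p_u\,\Prob(J<u)\le\eps\to0$. Hence $\Prob(J\ge u)\ge1/2$ for large $n$.

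Uniformize the chain at rate $2n$, which preserves its stationary law. From any state with $J\ge u$, consider the following $m+2$ steps.
\begin{itemize}
\item There are $m$ arrivals with request $u$, each with probability at least $\lambda/8$. The first is served in full, and after the last $J=0$.
\item A job holding $u$ servers departs, with probability at least $s_u/(2n)\ge\lambda/(4m)$.
\item A job with request $\ell=u-1$ arrives, with probability at least $\lambda/8$.
\end{itemize}
These steps end in a state with $J=1$. By stationarity,
\[
\Prob(J=1)\ge(\lambda/8)^{m+2}/m ,
\]
which is at least a fixed negative power of $\log n$ for large $n$.

Since $\ell\ge2$, we have $y_1=0$ and $\{K=1\}=\{J=1\}$. Thus~\eqref{eq:little} gives $\E\norm{x-y}\ge\E[x_1]=\lambda\,\Prob(J=1)$, and~\eqref{eq:time} gives $\E[D]-D^*\ge(1-1/s_\ell)\,\Prob(J=1)$. As $\lambda\to1$ and $s_\ell\ge\lambda\ell\to\infty$, both claims follow.\qed

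\end{document}
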